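# When Sampling Is Not an Option: Deterministic Dynamic Algorithms for Unconstrained Submodular Maximization

Claude

*Autonomous unpublished manuscript*

## Abstract

In dynamic Unconstrained Submodular Maximization (USM), a $1/4$-approximation is considered trivial: keep a random half of the elements. Recent algorithms improve on this ratio at polynomial update cost, and they also rely on random samples. This leads to a basic question: *is the trivial guarantee still available without randomness?* We show that it is. We give a deterministic algorithm that maintains a $(1/4-\epsilon)$-approximation under arbitrary insertions and deletions, with polylogarithmically many queries per update in the worst case. To our knowledge, no deterministic constant ratio was known at this cost. For symmetric functions the ratio improves to $1/2-\epsilon$, which is optimal even offline. The same tool gives deterministic $(1/2-\epsilon)$-approximations for general functions, with polylogarithmic amortized cost, under insertions only, under deletions in an unknown order, and over sliding windows.

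## 1 Introduction

A set function is *submodular* if the marginal value of an element can only fall as the set it joins grows. *Unconstrained Submodular Maximization* (USM) asks for a set maximizing a non-negative submodular function $f$ on a ground set of $n$ elements. It generalizes Max-Cut and Max Directed Cut. In the dynamic version, elements are inserted and deleted, and a good subset of the present elements must be reported after every update.

Banihashem, Goudarzi, Hajiaghayi, Jabbarzade, and Monemizadeh [BGH+26] initiated the study of dynamic USM. With $O(\sqrt n)$ amortized queries, they obtain ratio $0.3$ under insertions or under deletions in a known order, and ratio $0.264$ under mixed updates with known deletion times. Hajiaghayi [Haj26] removed the need for deletion times and reached $0.3177$ with $\tilde O(\sqrt n)$ queries.

Both works measure themselves against a uniformly random half of the ground set, which is a $1/4$-approximation in expectation [FMV11]. Both also use a random sample inside their algorithms. The sample survives deletions because it never looks at $f$. By contrast, a set chosen greedily may owe its whole value to a few elements, and deleting them invalidates all later decisions. We therefore ask: *can a deterministic algorithm maintain the guarantee of the random half with few queries per update?*

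The answer is yes, and under restricted updates one can do as well as offline.

**Theorem 1 (Informal).** *There are deterministic algorithms for USM that make $\mathrm{poly}(\log n,1/\epsilon)$ queries per update and maintain:*

1. *a $(1/4-\epsilon)$-approximation under arbitrary insertions and deletions, and a $(1/2-\epsilon)$-approximation if $f$ is symmetric, with worst-case query bounds;*
2. *a $(1/2-\epsilon)$-approximation in the incremental, decremental, and first-in-first-out settings, with amortized query bounds.*

*None of them is given deletion times, and the decremental algorithm is not given the deletion order.*

Offline, Feige, Mirrokni, and Vondrák [FMV11] showed that the random half has ratio $1/2$ for symmetric functions. They also showed that ratio $1/2+\epsilon$ requires exponentially many queries, even in the symmetric case. Ratio $1/2$ for general functions is attained by randomized double greedy [BFNS15], which was derandomized in [BF18].

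Thus Part 1 recovers both guarantees of the random half, and every constant $1/2$ in Theorem 1 is optimal. For general functions under arbitrary updates, we match the best published randomized constant at polylogarithmic cost. We do not match the larger ratios that [BGH+26, Haj26] obtain in that setting at polynomial cost.

### 1.1 Our Techniques

There are two immediate deterministic algorithms.

1) **Querying a fixed family.** After each update, evaluate a family of sets chosen in advance. A family of $O(\log n)$ sets gives ratio $\Omega(1/\log n)$, while the known family for ratio $1/4-\epsilon$ has $n^{O(\epsilon^{-2}\log(1/\epsilon))}$ sets (see Section 1.2).

2) **Recomputing.** Running [BF18] after each update gives ratio $1/2-\epsilon$ with $O(n/\epsilon)$ queries.

**Overview of algorithm.** Without deletions, the random half has a simple substitute. Keep several sets, and offer each new element to the half of them in which its marginal value is largest. This rule tolerates many deletions if all the recorded marginals are small.

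To make them small, we first give each set a base $Z$ that absorbs the large marginals. The difficulty is to make $Z$ itself tolerate deletions. For $f(S)=\min(|S|,1)$, a greedy base has one element, and one deletion destroys it. Building many disjoint bases would help, but testing every element against every base is too expensive.

Our main tool builds polynomially many bases that are *nested*. The marginal of an element is then monotone along the family, so binary search recovers all its marginals approximately. An element with a large marginal joins just enough bases for its average contribution to reach a prescribed small price. Deleting it therefore costs little on average. Few elements can join, since each pays its price and no base is worth more than the optimum. Keeping the family nested puts elements into bases where they are useless, which we can afford because the problem has no constraint.

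The elements that joined are postponed to a smaller level, which has higher prices and is rebuilt more often. Logarithmically many levels suffice.

**Symmetric functions.** Here double greedy can be run online. Substituting it for the rule above gives ratio $1/2-\epsilon$ (Appendix A.1).

**Incremental, decremental, and FIFO settings.** We solve the offline problem on top of a base, ignoring the postponed elements. If the result is poor, those elements carry a noticeable part of every future near-optimal set, so we double their prices. This can happen only a few times (Appendix A.2).

### 1.2 Related Work

Dynamic submodular maximization began with cardinality constraints [Mon20, LMN+20]; see [CP22] for lower bounds. For USM, the closest works are [BGH+26] and [Haj26]. The latter also obtains ratio $1/4+\Omega(k^{-2})$ with $\tilde O_k(n^{1/k})$ queries. At polylogarithmic cost, it obtains $\sqrt2-1-\epsilon$ under deletions only and for fully dynamic value estimation. All these algorithms are randomized and assume an oblivious adversary.

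Fixed families that contain a good set for every submodular function were studied by Chekuri, Ueltzen, and Vondrák [CUV26]. Razborov's bound on submodular complexity measures [Raz92] can be read as giving such a family with $O(\log n)$ sets and ratio $\Omega(1/\log n)$. The polynomial-size family with ratio $1/4-\epsilon$ is due to Adamczyk, Ueltzen, and Vondrák [AUV26].

Several of our ingredients are borrowed:

- Growing several greedy sets in place of one sampled set follows [FHK17, BF18, HCCW20].
- Filtering elements against a small base appears in [KMVV15].
- Chain marginals as lower bounds go back to [Edm70] and are used under deletions in [Haj26].
- Guessing the optimum [BMKK14], levels [LMN+20], and background rebuilding [OvL81] are standard.
- Price doubling is the congestion balancing of [BPS20].

The new ingredient is the nested construction of Section 2.1.

### 1.3 Preliminaries

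Let $\mathcal V$ be a ground set of known size $n\ge2$. Write $f(X\mid S)=f(S\cup X)-f(S)$, $f(u\mid S)=f(\{u\}\mid S)$, and $z^+=\max(z,0)$. For numbers $\lambda_u$, write $\lambda(X)=\sum_{u\in X}\lambda_u$.

**Definition 2 (Dynamic USM).** *A function $f:2^{\mathcal V}\to\mathbb R_{\ge0}$ is submodular if $f(X\mid S)\ge f(X\mid S')$ whenever $S\subseteq S'$ and $X\cap S'=\emptyset$. It is symmetric if $f(S)=f(\mathcal V\setminus S)$ for all $S$. Let $\mathrm{OPT}(U)=\max_{S\subseteq U}f(S)$, let $V_t$ be the set present after update $t$, and let $\mathrm{OPT}_t=\mathrm{OPT}(V_t)$. An $\alpha$-approximation algorithm reports, for every $t$, a set $S_t\subseteq V_t$ with $f(S_t)\ge\alpha\,\mathrm{OPT}_t$.*

**Query model.** As in [BGH+26], an oracle returns $f(S)$ for any $S\subseteq\mathcal V$, and we count its calls. All our other computation is polynomial in $n$ and $1/\epsilon$. We never query an element before its insertion, and Remark 12 removes queries on deleted elements.

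Throughout, $1/\epsilon\ge10$ is an integer and $\ell=\log_2(n/\epsilon)$. We prove ratios of the form $\alpha-O(\epsilon)$, and the theorems follow by rescaling $\epsilon$.

**Lemma 3.** *Let $O$ be a set and $R$ a random set. Suppose $\Pr[u\in R]\le p$ for all $u\notin O$ and $\Pr[u\notin R]\le p'$ for all $u\in O$. Then $\mathbb E[f(R)]\ge(1-p-p')f(O)$.*

*Proof.* Let $x_u=\Pr[u\in R]$. By convexity of the Lovász extension [Lov83], $\mathbb E[f(R)]\ge\int_0^1f(\{u:x_u>z\})\,dz$. The integrand is non-negative, and it equals $f(O)$ for $p\le z<1-p'$. □

**Lemma 4 (Guessing the optimum).** *Fix $\rho\in(1,2]$ and $\alpha\le1$. Suppose an algorithm is given $A>0$ and receives only elements with $f(u\mid\emptyset)\le A$. Suppose it always reports a subset of $V_t$, and this subset has value at least $\alpha\,\mathrm{OPT}_t-O(\epsilon)A$ whenever $(1/\rho-\epsilon)A\le\mathrm{OPT}_t\le A$.*

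*Then an $(\alpha-O(\epsilon))$-approximation is obtained by passing each update to $O(\ell/\log\rho)$ copies of the algorithm, with $O(1)$ extra queries per affected copy.*

*Proof.* For each integer power $A$ of $\rho$, run a copy on the elements with $\epsilon A/n<f(u\mid\emptyset)\le A$. A copy that has received nothing reports $\emptyset$. Evaluate each reported set when it changes, and return the best one.

If $\mathrm{OPT}_t>0$, consider the copy with $A/\rho<\mathrm{OPT}_t\le A$. Every present element that it misses has $f(u\mid\emptyset)\le\epsilon A/n$. Its optimum therefore lies between $\mathrm{OPT}_t-\epsilon A$ and $A$, so its guarantee applies. Finally, $A\le2\,\mathrm{OPT}_t$. □

## 2 The Deterministic Dynamic Algorithm

We first present the subroutine on which all our algorithms rest, and then the fully dynamic algorithm.

### 2.1 Bases That Survive Deletions

Fix $0<\theta\le A/2$ and let $N=\lceil A/\theta\rceil$. Let $\langle z\rangle$ be the largest member of $\{0,\theta,\theta(1+\epsilon),\theta(1+\epsilon)^2,\dots\}$ that is at most $z^+$. Then
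$$\langle z\rangle\le z^+\qquad\text{and}\qquad z\le(1+\epsilon)\langle z\rangle+\theta. \tag{1}$$

The procedure SPREAD receives a set $B$, a list $P$ of elements with $f(u\mid\emptyset)\le A$, and prices $\lambda_u\ge\theta$. It returns a base $Z$ and a set $H$ of *heavy* elements. Later, REPAIR finds a substitute for $Z$ that avoids a given set $D$.

**Algorithm 1** Nested bases

> **function** SPREAD($B,P,\lambda$)
> 1. Set $H,C_1,\dots,C_{2N}\leftarrow\emptyset$.
> 2. For each $u\in P$ in order, if $\langle f(u\mid B\cup C_N)\rangle>\lambda_u$:
>    - Set $\mu_u(i)\leftarrow\langle f(u\mid B\cup C_i)\rangle$ for $i=1,\dots,2N$.
>    - Let $x$ be the least index with $\sum_{i\le x}\mu_u(i)\ge N\lambda_u$.
>    - Add $u$ to $H$ and to $C_1,\dots,C_x$, and reset $\mu_u(i)\leftarrow0$ for $i>x$.
> 3. Let $p(i)=\sum_{u\in H}\mu_u(i)$, and let $i_0\in\{1,\dots,N\}$ minimize $p(i)/(N+1-i)$.
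> 4. Return $(Z,H)$, where $Z=C_{i_0}$.
>
> **function** REPAIR($D$)
> 1. Let $i\in\{i_0,\dots,2N\}$ maximize $\sum_{u\in H\setminus D}\mu_u(i)$, and call the maximum $\pi[D]$.
> 2. Return $Z[D]=\{u\in H\setminus D:\mu_u(i)>0\}$.

**Lemma 5.** *SPREAD makes $O(|P|+|H|\,\epsilon^{-1}\log^2N)$ queries, and REPAIR makes none. We have $Z\subseteq H\subseteq P\setminus B$, and the following hold.*

*(a) Every $u\in P\setminus H$ satisfies $f(u\mid B\cup Z)\le3\lambda_u$.*

*(b) Every $X\subseteq H$ satisfies $\lambda(X)\le2\,\mathrm{OPT}(X)$.*

*(c) For every $D$, we have $Z[D]\subseteq Z\setminus D$, and $f(Z[D]\mid B')\ge\pi[D]\ge0$ for all $B'\subseteq B$.*

*(d) For every $D$ and every $\delta\in(0,1]$,*
$$f(Z\mid B)\le(1+\epsilon)\pi[D]+5\delta\lambda(H)+\frac{3\lambda(D\cap H)}{\delta}+n\theta .$$

*Proof.* Elements of $B$ have marginal zero, so they are never heavy. Every heavy element joins a prefix of the sets, so $C_1\supseteq\dots\supseteq C_{2N}$ at all times.

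Hence, before the reset, $\mu_u(i)$ is non-decreasing in $i$ and at most $A$. It takes $O(\epsilon^{-1}\log N)$ values, and each change of value is found by binary search. This proves the query bound.

The indices $N,\dots,2N-1$ contribute more than $N\lambda_u$, so $x$ exists. Since $A\le N\theta\le N\lambda_u$, after the reset
$$N\lambda_u\le\sum_{i=1}^{2N}\mu_u(i)\le2N\lambda_u\qquad(u\in H). \tag{2}$$

(a) When $u$ was tested, (1) gave $f(u\mid B\cup C_N)\le(1+\epsilon)\lambda_u+\theta\le3\lambda_u$. The set $Z$ contains that version of $C_N$ and does not contain $u$.

(b) and (c). Fix $X\subseteq H$ and an index $i$, and let $X_i=\{u\in X:\mu_u(i)>0\}\subseteq C_i$. When $u\in X_i$ was processed, all earlier members of $X_i$ were already in $C_i$. Adding the elements of $X_i$ in order therefore gives
$$f(X_i\mid B')\ge\sum_{u\in X}\mu_u(i)\qquad\text{for all }B'\subseteq B. \tag{3}$$
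Taking $X=H\setminus D$ proves (c), because $C_i\subseteq Z$ for $i\ge i_0$. For (b), take $B'=\emptyset$, bound the left side of (3) by $\mathrm{OPT}(X)$, and sum over $i$. By (2), $N\lambda(X)\le2N\,\mathrm{OPT}(X)$.

(d) Let $\kappa=p(i_0)/(N+1-i_0)$. By the choice of $i_0$ and by (2),
$$\kappa\le\frac{\sum_{i\le N}p(i)}{\sum_{i\le N}(N+1-i)}\le\frac{4\lambda(H)}{N}.$$
Every $i\le2N$ satisfies $p(i)\ge\kappa(N+1-i)=p(i_0)-\kappa(i-i_0)$. For $i>N$, this holds because $p(i)\ge0$.

Now average over $i=i_0,\dots,i_0+\lfloor\delta N\rfloor$. There are at least $\delta N$ such indices. By (2), the elements of $D$ contribute at most $2N\lambda(D\cap H)$ to them in total. Thus
$$\pi[D]\ge p(i_0)-4\delta\lambda(H)-2\lambda(D\cap H)/\delta .$$
Finally, adding the elements of $Z$ in order and applying (1) gives $f(Z\mid B)\le(1+\epsilon)p(i_0)+n\theta$. Combining the last two bounds proves (d). □

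### 2.2 Fully Dynamic Algorithm for USM

#### 2.2.1 Setting

The set of present elements starts empty, and each update inserts or deletes one element. Nothing is known about future updates, and deleted elements may return. We put $V_t=\emptyset$ for $t\le0$.

We apply Lemma 4 with $\rho=2$ and describe one copy, with guess $A$. Time counts only the updates passed to this copy. The parameters are
$$K=\lceil\log_2n\rceil,\qquad M=2(K+2)/\epsilon,\qquad\delta=\epsilon/K,\qquad\theta=\delta^2A/2^K .$$

#### 2.2.2 Algorithm Description

A *node* is a time interval $\nu=[kT,(k+1)T)$, where $k\ge0$ is an integer and $T\in\{1,2,4,\dots,2^K\}$ is its *length*. Nodes of length $2^K$ are *roots*, and nodes of length $1$ are *leaves*. The *parent* of a non-root node is the node of length $2T$ containing it. The *snapshot time* of $\nu$ is $s_\nu=(k-2)T+2$, and its *price* is $\lambda_\nu=\delta^2A/T$.

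Each node stores sets $B^1,\dots,B^M$ and a set $\Sigma$ of *settled* elements. It computes them from its parent's sets as follows.

**Algorithm 2** Building a node

> **function** BUILD($\nu$)
> 1. Copy $B^1,\dots,B^M,\Sigma$ from the parent. At a root, they are empty.
> 2. Set $P\leftarrow V_{s_\nu}\setminus\Sigma$. If $|P|>7MT/\delta^2$, stop: the node *overflows*.
> 3. If $\nu$ is not a leaf, then for $a=1,\dots,M$:
>    - Set $(Z^a_\nu,H^a_\nu)\leftarrow$ SPREAD($B^a,P,\lambda$), with all prices equal to $\lambda_\nu$.
>    - Set $B^a\leftarrow B^a\cup Z^a_\nu$ and $P\leftarrow P\setminus H^a_\nu$.
> 4. For each remaining $u\in P$, call SETTLE($u$) and add $u$ to $\Sigma$.
>
> **function** SETTLE($u$)
> 1. Set $w^a_u\leftarrow f(u\mid B^a)$ for all $a$.
> 2. For the $M/2$ indices $a$ with the largest $w^a_u$, add $u$ to $B^a$ if $w^a_u>0$.

The queries of BUILD($\nu$) are spread evenly over the $T$ updates $s_\nu,\dots,s_\nu+T-1$. The parent finishes by update $(k-2)T+1$, so its sets are ready in time. The leaf $\{t\}$ has snapshot time $t$ and is built during update $t$. Nodes with $s_\nu\le0$ hold only empty sets and need no work.

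At time $t$, consider the *path* of $K+1$ nodes containing $t$. For a node $\nu$ on this path, let $D_\nu=V_{s_\nu}\setminus V_t$, and let $L^a_\nu$ be the set of elements that SETTLE added to $B^a$ at $\nu$. The algorithm evaluates the sets
$$S^a=\bigcup_{\nu}\Big(Z^a_\nu[D_\nu]\cup(L^a_\nu\setminus D_\nu)\Big)\subseteq V_t\qquad(a=1,\dots,M)$$
and reports the best one, $\mathrm{Sol}_t$. Sets that a node did not compute are taken to be empty.

#### 2.2.3 Analysis

**Theorem 6.** *There is a deterministic algorithm for USM in the fully dynamic setting of Section 2.2.1 that maintains a $(1/4-\epsilon)$-approximation with $O(\epsilon^{-4}\log^7(n/\epsilon))$ queries per update in the worst case.*

*Proof.* Lemma 7 gives the guarantee required by Lemma 4. Lemma 11 bounds the cost of each of the $O(\ell)$ copies affected by an update. □

**Lemma 7 (Approximation Guarantee).** *If $\mathrm{OPT}_t\le A$, then $f(\mathrm{Sol}_t)\ge\frac14\mathrm{OPT}_t-14\epsilon A$.*

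*Proof.* Lemmas 9 and 10 below give $(\frac12-\epsilon)\mathrm{OPT}_t\le2f(\mathrm{Sol}_t)+27\epsilon A$. □

Fix a time $t$ with $\mathrm{OPT}_t\le A$. From now on, all nodes lie on the path of $t$, and $B^a$ denotes the final set at its leaf. Define
$$W^a=\sum_\nu\sum_{u\in L^a_\nu}w^a_u .$$
A node of length $T$ has $0\le t-s_\nu<3T$. Hence
$$\lambda_\nu|D_\nu|\le3\delta^2A, \tag{4}$$
and $D_\nu=\emptyset$ at the leaf.

**Lemma 8.** *No node on the path overflows, and $\lambda_\nu|H^a_\nu|\le3A$ for all $\nu$ and $a$.*

*Proof.* We use induction from the root, which does not overflow because $|P|\le n\le2^K$. Suppose a non-leaf node $\nu$ does not overflow. Since $H^a_\nu\setminus D_\nu\subseteq V_t$, Lemma 5(b) and (4) give
$$\lambda_\nu|H^a_\nu|\le2A+3\delta^2A\le3A .$$

Let the child of $\nu$ have length $T$, so that $|H^a_\nu|\le6T/\delta^2$. Each element of the child's list $P$ either lies in some $H^a_\nu$ or was inserted after time $s_\nu$. Hence $|P|\le6MT/\delta^2+6T\le7MT/\delta^2$. □

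The sets $B^a$ may contain deleted elements. The next lemma shows that their feasible substitutes are almost as valuable.

**Lemma 9.** *For every $a$, we have $f(B^a)\le f(S^a)+26\epsilon A$ and $W^a\le f(S^a)+\epsilon A$.*

*Proof.* Let $\pi_\nu$ be the number $\pi[D_\nu]$ associated with $Z^a_\nu$, taking it to be zero at the leaf. Set
$$\Gamma=\sum_\nu\Big(\pi_\nu+\sum_{u\in L^a_\nu\setminus D_\nu}w^a_u\Big).$$
All its terms are non-negative.

Build $S^a$ in the order in which $B^a$ was built. Before each step, the part of $S^a$ built so far is contained in the corresponding version of $B^a$, and the new elements lie outside that version. Lemma 5(c) and submodularity give $\Gamma\le f(S^a\mid\emptyset)\le A$.

At a non-leaf node, every $u\in L^a_\nu$ has $w^a_u\le3\lambda_\nu$ by Lemma 5(a). By (4), the elements of $L^a_\nu\cap D_\nu$ have total weight at most $9\delta^2A$. There are $K$ non-leaf nodes, so
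$$W^a\le\Gamma+9K\delta^2A\le f(S^a)+\epsilon A .$$

By Lemma 5(d), Lemma 8, and (4), adding $Z^a_\nu$ increased $f(B^a)$ by at most $(1+\epsilon)\pi_\nu+15\delta A+9\delta A+\delta^2A$. Summing all the increments,
$$f(B^a\mid\emptyset)\le(1+\epsilon)\Gamma+K(24\delta+10\delta^2)A\le f(S^a\mid\emptyset)+26\epsilon A .\qquad\square$$

**Lemma 10.** *We have $(\frac12-\epsilon)\mathrm{OPT}_t\le\frac1M\sum_a\big(f(B^a)+W^a\big)$.*

*Proof.* Let $O\subseteq V_t$ be optimal. Along the path, an element is settled at most once, and it then joins at most $M/2$ sets. At each non-leaf node it belongs to at most one $Z^a_\nu$. It therefore lies in at most $M/2+K$ of the sets $B^a$. Lemma 3, applied with a uniformly random $a$, gives
$$\frac1M\sum_af(O\cup B^a)\ge\Big(\frac12-\epsilon\Big)f(O).$$

The leaf does not overflow, so every $u\in O$ is settled somewhere on the path. By submodularity,
$$f(O\cup B^a)\le f(B^a)+\sum_{u\in O\setminus B^a}(w^a_u)^+ .$$
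For a fixed $u$, the sum of $(w^a_u)^+$ over the sets that SETTLE did not put $u$ into is at most the sum of $w^a_u$ over those it did. Summing over $a$, the last terms therefore contribute at most $\sum_aW^a$. □

**Lemma 11.** *One copy makes $O(\epsilon^{-4}\ell^6)$ queries per update, whether or not $\mathrm{OPT}_t\le A$.*

*Proof.* A node that overflows makes no queries. At any other node, the sets $H^a_\nu$ are disjoint and $\log N=O(\ell)$. By Lemma 5, the node makes
$$O\big((MT/\delta^2)(M+\epsilon^{-1}\ell^2)\big)=O(T\epsilon^{-4}\ell^5)$$
queries, spread over $T$ updates. During each update, at most one node of each of the $K+1$ lengths is under construction. Evaluating the sets $S^a$ takes $M$ more queries. □

**Remark 12 (Querying only present elements).** Queries on deleted elements can be avoided by four changes:

- Perform each element's turn in SPREAD or SETTLE within a single update.
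- Let $D_\nu$ contain all elements deleted at some point since $s_\nu$. Skip such elements without settling them.
- For $u\notin C$, replace $f(u\mid C)$ by the marginal of $u$ on the currently present part of $C$.
- At non-leaf nodes, truncate $w^a_u$ at $3\lambda_\nu$.

Each measured marginal is still at least $f(u\mid C)$; for the truncation this follows from Lemma 5(a). It is also at most $f(u\mid S)$ for every $S\subseteq C$ whose elements have not been deleted since the snapshots of the nodes that added them. The analysis uses measured marginals only through these two inequalities.

## A Deterministic Dynamic Algorithms with the Optimal Ratio

### A.1 Fully Dynamic Algorithm for Symmetric USM

#### A.1.1 Setting

The setting and parameters are those of Section 2.2.1, and $f$ is symmetric on $\mathcal V$. Its restriction to $V_t$ need not be symmetric.

#### A.1.2 Algorithm Description

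We use the following form of the linear-programming step of [BF18].

**Lemma 13.** *Given finitely many pairs $(\alpha_c,\beta_c)$ with $\alpha_c+\beta_c\ge0$, one can compute choices $z_c\in\{0,1\}$ and a set $E$ of at most two indices with the following properties. Every gain $\gamma_c=z_c\alpha_c+(1-z_c)\beta_c$ is non-negative, and*
$$\max\Big\{\sum_{c\notin E}(1-z_c)\alpha_c,\ \sum_{c\notin E}z_c\beta_c\Big\}\le\frac12\sum_c\gamma_c .$$

*Proof.* If $\beta_c\le0$, set $z_c=1$. Otherwise, if $\alpha_c\le0$, set $z_c=0$. These indices have non-negative gains and contribute nothing positive on the left.

On the remaining indices, consider the two inequalities with $E=\emptyset$ and $z_c\in[0,1]$. They hold at $z_c=\alpha_c/(\alpha_c+\beta_c)$, since $2\alpha_c\beta_c\le\alpha_c^2+\beta_c^2$. A vertex of this polytope has at most two fractional coordinates. Put them in $E$ and round each toward its larger gain. Neither left side increases, and the right side does not decrease. □

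Group the $M$ sets into pairs $(X^c,Y^c)=(B^{2c-1},B^{2c})$. We make two changes to Algorithm 2, which keep the two sets of each pair disjoint.

- The call to SPREAD for $B^a$ omits from its list the elements in the partner of $B^a$.
- SETTLE($u$) considers only the pairs with $u\notin X^c\cup Y^c$. It applies Lemma 13 to $\alpha_c=f(u\mid X^c)$ and $\beta_c=f(u\mid Y^c)$. It adds $u$ to $X^c$ if $z_c=1$ and to $Y^c$ otherwise, with weight $\gamma_c$.

By symmetry, $\beta_c=-f(u\mid\mathcal V\setminus(Y^c\cup\{u\}))$. Hence
$$-\beta_c\le f(u\mid Q)\le\alpha_c\qquad\text{whenever }X^c\subseteq Q\subseteq\mathcal V\setminus(Y^c\cup\{u\}). \tag{5}$$
In particular $\alpha_c+\beta_c\ge0$, as Lemma 13 requires.

#### A.1.3 Analysis

**Theorem 14.** *For symmetric $f$, there is a deterministic fully dynamic algorithm that maintains a $(1/2-\epsilon)$-approximation with $O(\epsilon^{-4}\log^7(n/\epsilon))$ queries per update in the worst case.*

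*Proof.* SETTLE still adds an element only to sets that do not contain it. Its weight is non-negative, and at non-leaf nodes it is at most $3\lambda_\nu$. Thus Lemmas 8, 9, and 11 hold with the same proofs.

When $\mathrm{OPT}_t\le A$, Lemmas 9 and 15 give $(1-2\epsilon)\mathrm{OPT}_t\le2f(\mathrm{Sol}_t)+27\epsilon A$. Now apply Lemma 4. □

**Lemma 15.** *If $\mathrm{OPT}_t\le A$, then for a uniformly random pair $c$,*
$$(1-2\epsilon)\mathrm{OPT}_t\le\mathbb E\Big[f(X^c)+\tfrac12\big(W^{2c-1}+W^{2c}\big)\Big].$$

*Proof.* Call the placement of $u$ in pair $c$ *forced* if it came from SPREAD, or if $c\in E$ when $u$ was settled. Each element is forced in at most $K+2=\epsilon M/2$ pairs.

Let $O\subseteq V_t$ be optimal. To *apply* a placement to a set means to add the element if it went to $X^c$, and to remove it if it went to $Y^c$. Obtain $O^c$ from $O$ by applying all forced placements of pair $c$. By Lemma 3, $\mathbb E[f(O^c)]\ge(1-2\epsilon)f(O)$.

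Now apply the other placements in the order in which they were made. When $u$ is reached, $O^c$ contains the current $X^c$, avoids the current $Y^c$, and agrees with $O$ on $u$. By (5), its value drops by at most $(1-z_c)\alpha_c$ if $u\in O$, and by at most $z_c\beta_c$ if $u\notin O$. By Lemma 13, the total drop over all pairs is at most half the weight recorded for $u$.

Every element of $O$ is settled, so at the end $O^c=X^c$. Summing the drops proves the lemma. □

### A.2 Incremental, Decremental, and FIFO Algorithms for USM

#### A.2.1 Setting

Now $f$ is any non-negative submodular function. The algorithm receives an initial set $V_0$. Each update either deletes an initial element, in an order not known in advance, or inserts an element that is never deleted afterwards. This covers the incremental and decremental settings.

It also covers first-in-first-out (FIFO) updates, and hence sliding windows. Restart the algorithm just before it would delete an element inserted since the last start. All the previous initial elements are gone by then, so each insertion contributes to at most two runs.

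We apply Lemma 4 with $\rho=1+\epsilon$ and describe the copy with guess $A$. Let
$$q=1/\epsilon,\qquad\theta=\epsilon^2A/n,\qquad R=\lceil\log_2(A/\theta)\rceil/\epsilon .$$

We use the deterministic offline algorithm of [BF18]. Given a non-negative submodular function $g$ on a set $U$, it returns a $(1/2-\epsilon)$-approximation with $O(1+|U|/\epsilon)$ queries. This also follows from the argument of Lemma 15: use $2/\epsilon$ pairs and $\beta_c=-g(u\mid U\setminus(Y^c\cup\{u\}))$, so that the gains of pair $c$ sum to at most $2g(X^c)$.

#### A.2.2 Algorithm Description

Algorithm 3 handles deletions.

**Algorithm 3** Deletions in an unknown order

> Set $\lambda_u\leftarrow\theta$ for every element, and repeat the following *round*.
> 1. Let $P$ be the set of remaining elements. For $a=1,\dots,q$, set $(Z^a,H^a)\leftarrow$ SPREAD($\emptyset,P,\lambda$) and $P\leftarrow P\setminus H^a$. Let $H=\bigcup_aH^a$.
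> 2. For each $a$, let $X^a\subseteq P$ be the offline solution for $X\mapsto f(Z^a\cup X)$. Fix the index $a$ maximizing $v=f(Z^a\cup X^a)$.
> 3. If $\lambda(H)\le3qA$ and $v<(\frac12-4\epsilon)A$, this is a *doubling round*. Double the prices in $H$. After $R$ doubling rounds, stop and report $\emptyset$ from then on.
> 4. Otherwise, this is a *serving round*. Let $D$ be the set of elements deleted since it began. Report $Z^a[D]\cup(X^a\setminus D)$ for as long as $\lambda(D)\le\epsilon^2A$.

For insertions, we split $V_t$ into permanent storage $\mathcal N_1$ and a buffer $\mathcal N_2$, as in [BGH+26]. We flush the buffer according to its weight, whereas they use its size. Initially $\mathcal N_1=V_0$. Algorithm 3 runs on $\mathcal N_1$ and supplies the output.

We also keep disjoint sets $G^1,\dots,G^q$, initially empty. An inserted element $u$ enters the buffer with weight $w_u=\max_af(u\mid G^a)^+$. If $w_u>0$, it also joins one set $G^a$ attaining the maximum. Then:

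- If the total weight inserted so far exceeds $qA$, the copy stops and reports $\emptyset$ from then on.
- Otherwise, if $w(\mathcal N_2)>\epsilon A$, we move the buffer into $\mathcal N_1$ and restart Algorithm 3.

#### A.2.3 Analysis

**Theorem 16.** *There is a deterministic algorithm for USM in the setting of Section A.2.1, and hence in the incremental, decremental, and FIFO settings, that maintains a $(1/2-\epsilon)$-approximation. Over $t$ updates it makes $O\big((1+|V_0|+t)\,\epsilon^{-9}\log^4(n/\epsilon)\big)$ queries.*

*Proof.* Since $1/\rho-\epsilon\ge1-2\epsilon$, Lemmas 17 and 18 give the guarantee required by Lemma 4. Each element is passed to $O(\ell/\epsilon)$ copies, whose cost is bounded by Lemma 19. □

**Lemma 17.** *If $(1-2\epsilon)A\le\mathrm{OPT}_t\le A$, then the copy has not stopped, and $(1-4\epsilon)A\le\mathrm{OPT}(\mathcal N_1)\le A$.*

*Proof.* Inserted elements remain present, so each $G^a$ lies in $V_t$. The total inserted weight is therefore $\sum_af(G^a\mid\emptyset)\le qA$, and the copy has not stopped.

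Let $O\subseteq V_t$ be optimal. By Lemma 3, some $a$ satisfies $f(O\cup G^a)\ge(1-\epsilon)f(O)$. Start from $(O\cup G^a)\cap\mathcal N_1$ and add the buffered elements of $O\cup G^a$ in order of arrival. When $u$ is added, the set contains $G^a$ as it stood when $u$ arrived, so the marginal of $u$ is at most $w_u$. Hence
$$\mathrm{OPT}(\mathcal N_1)\ge(1-\epsilon)f(O)-\epsilon A\ge(1-4\epsilon)A .\qquad\square$$

**Lemma 18 (Approximation Guarantee).** *Whenever $(1-4\epsilon)A\le\mathrm{OPT}(\mathcal N_1)\le A$, Algorithm 3 reports a set of value at least $(\frac12-24\epsilon)A$.*

*Proof.* We first show that Algorithm 3 has not stopped. Let $O\subseteq\mathcal N_1$ be optimal now. Order it arbitrarily, and let $y_u$ be the marginal of $u$ on its predecessors. Optimality gives $y_u\ge f(u\mid O\setminus\{u\})\ge0$, and $y(O)\le A$. By submodularity, $f(O\setminus H)\ge f(O)-y(O\cap H)$ for every set $H$.

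All of $O$ was present in every earlier round of this run. In each round the sets $Z^a$ are disjoint, so Lemma 3 and the offline guarantee give
$$v\ge\big(\tfrac12-\epsilon\big)(1-\epsilon)f(O\setminus H).$$
If $y(O\cap H)\le\epsilon A$, then $f(O\setminus H)\ge(1-5\epsilon)A$, and so $v\ge(\frac12-4\epsilon)A$. Every doubling round therefore has $y(O\cap H)>\epsilon A$.

An element of price at least $A$ is never heavy, so each price doubles at most $\epsilon R$ times. The values $y(O\cap H)$ thus sum to at most $\epsilon RA$ over the doubling rounds. Hence there have been fewer than $R$ such rounds, and the algorithm is in a serving round.

In this round, Lemma 5(b) gives $\lambda(H^b)\le2A+\lambda(D)\le3A$ for every $b$. So $\lambda(H)\le3qA$. Since the round is not a doubling round, $v\ge(\frac12-4\epsilon)A$.

Write $Z=Z^a$ and $X=X^a$. By Lemma 5(c), $\pi[D]\le f(Z[D]\mid\emptyset)\le A$. Lemma 5(d) with $\delta=\epsilon$ then gives
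$$f(Z[D])\ge f(Z)-19\epsilon A-\epsilon^2A .$$
By submodularity and Lemma 5(a),
$$f(X\setminus D\mid Z[D])\ge f(X\setminus D\mid Z)\ge f(X\mid Z)-3\lambda(D).$$
Adding these bounds, the reported set has value at least $v-19\epsilon A-4\epsilon^2A\ge(\frac12-24\epsilon)A$. □

**Lemma 19.** *A copy that receives $m\ge1$ initial or inserted elements makes $O(m\,\epsilon^{-8}\ell^3)$ queries.*

*Proof.* In one run of Algorithm 3, the total price of all elements, including deleted ones, never exceeds $n\theta+3qAR$. Each completed serving round deletes elements of total price more than $\epsilon^2A$. A run therefore has $O(qR/\epsilon^2)=O(\epsilon^{-4}\ell)$ rounds.

By Lemma 5 and the offline bound, each round makes $O(m\,\epsilon^{-2}\ell^2)$ queries. Each restart uses up more than $\epsilon A$ of inserted weight, so there are at most $q/\epsilon=\epsilon^{-2}$ restarts. Multiplying the three bounds proves the lemma. □
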